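# THE MULTI-TERMINAL VERTEX SEPARATOR PROBLEM: LOWER BOUNDS FOR BRANCH-AND-CUT ON THE NATURAL FORMULATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a graph with $k$ terminals and $n$ other vertices. The *multi-terminal vertex separator problem* asks for a smallest set of nonterminal vertices meeting all paths between terminals. Cornaz, Magnouche, Mahjoub and Martin solve it by generating path, star tree, clique star, terminal cycle and terminal tree inequalities. We bound the number of such inequalities that must be generated, even if they are chosen optimally and the resulting $0$–$1$ program is solved exactly. With three terminals, polynomially many of them can leave a relative gap of $\Omega(1/\log\log n)$. For fixed $0<a<1$, the number needed in the worst case to reach a gap of $n^{-a}$ is $\exp(n^{a+o(1)})$. We also give three-terminal graphs of bounded pathwidth on which proving optimality takes $2^{\Omega(n)}$ of these inequalities, whereas $O(n)$ Chvátal–Gomory cuts suffice for the double indices formulation. No complexity assumption is used.

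**Keywords:** Vertex separator problem, Node multiway cut, Branch-and-Cut, Constraint generation, Lower bounds.

## 1 INTRODUCTION

Consider a simple graph $G=(V\cup T,E)$, where $T$ is a set of $k\ge2$ *terminals* and $|V|=n$. A *terminal path* joins two distinct terminals and has its internal vertices in $V$. A *separator* is a subset of $V$ that meets every terminal path. The multi-terminal vertex separator problem, also called node multiway cut, asks for the minimum size $\tau(G)$ of a separator.

In [1] Cornaz, Magnouche, Mahjoub and Martin gave two formulations. They kept the natural one, which has fewer variables but one constraint per terminal path, and strengthened it with four further families of inequalities. Their Branch-and-Cut algorithm generates these inequalities as it needs them. It can be efficient only if a few of them already force a good bound.

For a family $F$ of terminal paths, let $\tau(F)$ be the minimum size of a subset of $V$ meeting every path of $F$. We study
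$$\rho_\varepsilon(G)=\min\{|F| : \tau(F)\ge(1-\varepsilon)\tau(G)\}.$$
For two terminals, Menger's theorem gives $\rho_0(G)=\tau(G)$. Our main result (Theorem 1) is that, for absolute constants $c,C>0$ and every $C/n\le\varepsilon\le c$, some three-terminal graph with at most $n$ nonterminal vertices satisfies
$$\ln\rho_\varepsilon(G)\ \ge\ \frac c\varepsilon\cdot\frac{\ln(\varepsilon n)}{\ln\ln(\varepsilon n)}.$$
This is tight up to a factor $n^{o(1)}$, since $\ln\rho_\varepsilon(G)\le 2^{O(\sqrt{\log n})}/\varepsilon$ for any number of terminals (Theorem 4). The four further families of [1] reduce the number of inequalities needed by a factor of at most $\binom k2$. The lower bounds therefore hold for any separation routine, branching rule or general-purpose cut used with these families. They do not cover algorithms that modify the graph or change the formulation.

In [2] Garg, Vazirani and Yannakakis showed that the linear relaxation of the natural formulation is within a factor $2-2/k$ of the optimum. In [3] Ene, Vondrák and Wu showed that beating this factor is Unique-Games-hard. Such hardness does not bound $\rho_\varepsilon$, because here neither finding $F$ nor computing $\tau(F)$ costs anything.

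In [4] Chvátal, Cook and Hartmann obtained exponential lower bounds for cutting-plane proofs from systems with many indispensable constraints. Dadush and Tiwari [5] and Dey, Dubey and Molinaro [6] carried this idea over to general branching. In [7] Kaibel and Weltge bounded the number of inequalities in integer formulations without additional variables. These results concern infeasibility, exact optimization or exact formulation, for other problems. Our exact bound (Theorem 2) follows the idea of [4, 5]. Theorem 1 is a superpolynomial bound that persists when an almost constant relative error is allowed. We know of no earlier superpolynomial lower bound on $\rho_\varepsilon$, even for $\varepsilon=0$.

Section 2 recalls the formulations and the inequalities. Section 3 constructs the graphs. Sections 4 and 5 prove the lower and upper bounds, and Section 6 draws the consequences for Branch-and-Cut.

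For a function $w$ on the vertices, $w(U)$ denotes its sum over a set $U$. For a subgraph $U$, the sum is over its nonterminal vertices. We keep the hypotheses of [1], which all our examples satisfy:

- $G$ is connected.
- Distinct terminals are nonadjacent and have no common neighbour.
- Every vertex of $V$ lies on a terminal path.

In particular, $k\le n$ and $\tau(G)\ge1$.

## 2 FORMULATIONS

### 2.1 Double indices formulation

The binary variable $y_{vt}$ says that the vertex $v$ is assigned to the terminal $t$. Put $x_v=1-\sum_{t\in T}y_{vt}$. The formulation minimizes $x(V)$ subject to
$$y_{ut}+\sum_{t'\ne t}y_{vt'}\le1\quad(uv\in E,\ t\in T),\qquad \sum_{t\in T}y_{vt}\le1\quad(v\in V\cup T),\qquad y_{tt}=1\quad(t\in T).\tag{1}$$
In an integer solution, adjacent assigned vertices are assigned to the same terminal.

### 2.2 Natural formulation

This formulation minimizes $x(V)$ over $x\in\{0,1\}^V$ subject to
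$$x(P)\ge1\qquad\text{for every terminal path }P.\tag{2}$$
We use the following theorem of [2]: *if a real vector $x\ge0$ satisfies (2), then there is a separator of size at most $(2-2/k)\,x(V)$.* It does not require the hypotheses listed above.

A basic optimal dual solution of the linear relaxation uses at most $n$ paths. Hence some family $F$ of at most $n$ paths always satisfies $\tau(G)\le(2-2/k)\tau(F)$.

### 2.3 Valid inequalities

Each further inequality of [1] is supported by a subgraph $H$ containing $f$ terminals.

- *Terminal tree.* $H$ is a tree whose leaves are its terminals, and $\sum_{v\in V\cap H}(d_H(v)-1)x_v\ge f-1$. A *star tree* is the special case of a subdivided star.
- *Clique star.* $H$ is a clique on $f$ vertices with disjoint paths, called legs, from these vertices to $f$ terminals, and $x(H)\ge f-1$.
- *Terminal cycle.* $H$ is a cycle with $f\ge3$ disjoint legs, and $x(H)\ge\lceil f/2\rceil$.

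In [1] the last sum is written over the cycle alone. Internal vertices of the legs, if there are any, must be included for validity.

We say that an inequality has *order at most $r$* if there are at most $r$ terminal paths such that every $0$–$1$ vector satisfying their inequalities (2) also satisfies it.

**Proposition 1:** The path, star tree, clique star, terminal cycle and terminal tree inequalities have order at most $\binom k2$.

**Proof.** A path inequality has order at most $1$.

For a tree, take its $\binom f2$ terminal paths. Deleting a set that meets them leaves at least $f$ components, and deleting a vertex $v$ adds at most $d_H(v)-1$ components.

For a clique star, take the $\binom f2$ paths formed by two legs and a clique edge. A set that meets them misses at most one leg.

For a terminal cycle, take the $f\le\binom f2$ paths joining consecutive terminals. Each vertex lies on at most two of them. ■

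## 3 GRAPH CONSTRUCTION

We build a random set that is smaller than every separator, but misses any fixed terminal path with very small probability. There are two ingredients. In a *filter*, any two large sets are joined by an edge, although each particular edge is rarely available. A *gate* lets us choose freely which vertices remain, but charges extra if too few remain.

### 3.1 Filters

An *$(N,s,p)$-filter*, where $1\le s\le N$, is a bipartite graph with sides $L,R$ of size $N$, together with a random pair of sets $A\subseteq L$, $B\subseteq R$ of size $s$, such that:

- **(F1)** any subset of $L$ and any subset of $R$, each of size greater than $s/2$, are joined by an edge;
- **(F2)** every edge $ij$, with $i\in L$ and $j\in R$, satisfies $\Pr(i\in A,\ j\in B)\le p$.

For example, $K_{2,2}$ with independent uniform singletons is a $(2,1,1/4)$-filter.

Our larger filters are high-dimensional grids cut by linear functions. This idea, with the same $\log\log$ loss, underlies the Ruzsa–Szemerédi graphs of Fischer et al. [8] and of Goel, Kapralov and Khanna [9]. Forcing edges by concentration of measure is familiar from Bollobás and Erdős [10].

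Fix $0<\gamma\le1/10$. Divide $[-\frac12,\frac12]^d$ into $N=(2d)^d$ equal subcubes, and let $X$ be the set of their centres. Call $a,b\in X$ *close* if $\|a-b\|_2\le1/\gamma$, allowing $a=b$. For $\sigma\in\{-1,1\}^d$, put
$$A_\sigma=\{a\in X:\langle\sigma,a\rangle\ge\gamma\sqrt d\}.$$

**Proposition 2:** If $d$ is sufficiently large in terms of $\gamma$, then the following hold.

- (a) Any two subsets of $X$ of size at least $\gamma N$ contain a close pair, with one point in each.
- (b) The size of $A_\sigma$ does not depend on $\sigma$ and is at least $(\frac12-2\gamma)N$.
- (c) If $a,b$ are close and $\sigma$ is uniform, then $\Pr(a\in A_\sigma,\ -b\in A_\sigma)\le e^{-2\gamma^4d}$.

**Proof.** (a) Let $U,W$ be the corresponding unions of subcubes, and let $D$ be their distance. The function $\varphi=\operatorname{dist}(\cdot,U)$ is $1$-Lipschitz. The Poincaré inequality on the unit cube, $\operatorname{Var}\varphi\le\pi^{-2}\int\|\nabla\varphi\|^2$, gives $\operatorname{Var}\varphi\le\pi^{-2}$. For independent uniform points $\xi,\xi'$ of the cube,
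$$\operatorname{Var}\varphi=\tfrac12\,\mathbb E(\varphi(\xi)-\varphi(\xi'))^2\ge\gamma^2D^2.$$
So $D\le1/(\pi\gamma)$. Every point of a subcube is within $1/4$ of its centre. Thus two centres, one from each set, are at distance at most $1/(\pi\gamma)+1/2\le1/\gamma$.

(b) Changing signs of coordinates preserves $X$, which gives the first claim. The coordinates of a uniform point of $X$ are independent, centred and bounded, with variance tending to $1/12$. By the central limit theorem, $|A_\sigma|/N$ tends to the probability that a standard normal variable exceeds $\gamma\sqrt{12}$. This is at least $\frac12-\gamma\sqrt{6/\pi}>\frac12-2\gamma$.

(c) The event implies $\langle\sigma,a-b\rangle\ge2\gamma\sqrt d$. It is impossible if $a=b$. Otherwise, Hoeffding's inequality bounds its probability by $\exp(-2\gamma^2d/\|a-b\|_2^2)\le e^{-2\gamma^4d}$. ■

**Proposition 3:** For all sufficiently large $d$, there is an $(N,s,e^{-d/5000})$-filter with $N=(2d)^d$ and $s\ge N/4$.

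**Proof.** Take $\gamma=1/10$. Let $L$ and $R$ be copies of $X$, and join close pairs. Put $A=A_\sigma$ and $B=-A_\sigma$ for a uniform $\sigma$. By Proposition 2(b), $s\ge3N/10$, so $s/2\ge\gamma N$. Then (F1) and (F2) follow from (a) and (c). ■

### 3.2 Gates

We use positive integer vertex weights $w$ for now, and remove them in Section 3.3. Let $I$ be an index set of size $N$ and let $1\le s\le N$. The *gate* on $I$ is attached to terminals $t_1,t_2,t_3$ as follows:

- for each $i\in I$, create $v_i^1$ and $v_i^2$ of weight $3N$, and $v_i^3$ of weight $3N+2s$;
- for each $i\in I$, create the edges $t_1v_i^1$, $t_2v_i^2$, $t_3v_i^3$, $v_i^1v_i^3$ and $v_i^2v_i^3$;
- for each $i\in I$, create a *port* $m_i$ of weight $N$, adjacent to $v_i^1$ and $v_i^2$;
- for each $(i,j)\in I^2$, including $i=j$, create $z_{ij}$ of weight $1$, adjacent to $v_i^1$ and $v_j^2$.

The triples $v_i^1,v_i^2,v_i^3$ are weighted copies of the gadget in the NP-completeness proof of [1]. The gate has total weight at most $13N^2$. Only its ports will receive further edges.

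For $O\subseteq I$ and $J=I\setminus O$, define
$$S(O)=\{v_i^1,v_i^2:i\in O\}\cup\{v_i^3,m_i:i\in J\}\cup\{z_{ij}:i,j\in J\}.$$
With $\beta=6N^2-(N-s)^2$, its weight is
$$w(S(O))=6N(N-|J|)+(4N+2s)|J|+|J|^2=\beta+(|O|-s)^2.\tag{3}$$

**Proposition 4:**

- (a) A terminal path that avoids $S(O)$ uses no vertex of the gate other than ports $m_i$ with $i\in O$.
- (b) Let $S$ be a set of gate vertices meeting every terminal path formed by the edges listed above. Then $w(S)\ge\beta$. If at most $s/2$ ports lie outside $S$, then $w(S)\ge\beta+s^2/4$.

**Proof.** (a) After $S(O)$ is deleted, each remaining $v_i^3$ or $z_{ij}$ has degree at most one, so it is not internal to a path. After these are deleted too, each remaining $v_i^1$ or $v_i^2$ has degree one.

(b) Let $J=\{i:v_i^1,v_i^2\notin S\}$ and $O=I\setminus J$. For $i,j\in J$, the paths
$$t_1v_i^1v_i^3t_3,\qquad t_1v_i^1m_iv_i^2t_2,\qquad t_1v_i^1z_{ij}v_j^2t_2$$
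force $v_i^3,m_i,z_{ij}\in S$.

For $i\in O$, the set $S$ contains one of $v_i^1,v_i^2$. It also meets the path to $t_3$ through the other one and $v_i^3$. So it contains two vertices of the triple, of total weight at least $6N$.

Let $D$ be the number of $i\in O$ with $m_i\in S$, and put $e=s-|O|$. Comparison with (3) gives
$$w(S)\ge\beta+e^2+ND\ge\beta.$$
Now suppose that the number $|O|-D$ of ports outside $S$ is at most $s/2$, that is, $D\ge s/2-e$. If $e\ge s/2$, we are done. Otherwise $N\ge s/2+e$, and hence
$$ND\ge N(s/2-e)\ge s^2/4-e^2.\qquad■$$

### 3.3 Chains

Given an $(N,s,p)$-filter and an integer $q\ge1$, we form a weighted graph with terminals $t_1,t_2,t_3$ as follows:

- create $q$ *blocks*, each consisting of a left gate on $L$ and a right gate on $R$;
- in each block, join the left port $m_i$ to the right port $m_j$ whenever $ij$ is an edge of the filter;
- create *connectors* $u_1,\dots,u_{q-1}$ of weight $\lceil s^2/4\rceil$, and put $u_0=t_1$ and $u_q=t_2$;
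- for each block $h$, join $u_{h-1}$ to all its left ports and $u_h$ to all its right ports.

Next replace each nonterminal vertex $v$ by $w(v)$ pairwise nonadjacent copies, with copies of adjacent vertices adjacent. The resulting unweighted graph $G$ is the *chain of length $q$*. It has at most $27qN^2$ nonterminal vertices.

**Proposition 5:** The chain satisfies $\tau(G)\ge2q\beta+s^2/4$. Every family $F$ of fewer than $p^{-q}$ terminal paths satisfies $\tau(F)\le2q\beta$.

**Proof.** We first work in the weighted graph. Let $S$ be a separator. By Proposition 4(b), it has weight at least $\beta$ in each of the $2q$ gates. Suppose that $w(S)<2q\beta+s^2/4$. Then $S$ contains no connector, and it leaves more than $s/2$ ports in every gate. By (F1), each block has a filter edge with both ends outside $S$. These edges and the connectors give a path from $t_1$ to $t_2$, a contradiction.

Now draw independent copies $(A_h,B_h)$ of the random pair of the filter. Let $S^*$ consist of $S(A_h)$ in the left gate and $S(B_h)$ in the right gate of each block $h$. By (3), $w(S^*)=2q\beta$.

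Let $P$ be a terminal path that avoids $S^*$ with positive probability. By Proposition 4(a), its internal vertices are ports and connectors. Therefore it joins $t_1$ to $t_2$ and uses a filter edge in every block. Fix one such edge in each block. By (F2) and independence,
$$\Pr(P\cap S^*=\emptyset)\le p^q.$$
Thus, given fewer than $p^{-q}$ terminal paths, some outcome of $S^*$ meets them all.

Finally we pass to $G$. Given a separator of $G$, the vertices all of whose copies it contains form a separator of the weighted graph. This proves the first claim. A terminal path of $G$ projects to a walk that contains a terminal path of the weighted graph. Taking all copies of the vertices of $S^*$ proves the second claim. ■

## 4 LOWER BOUNDS

### 4.1 Approximate solution

**Theorem 1:** There are absolute constants $c,C>0$ with the following property. For every integer $n$ and every $\varepsilon$ with $C/n\le\varepsilon\le c$, there is an unweighted graph $G$ with three terminals and at most $n$ other vertices such that
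$$\ln\rho_\varepsilon(G)\ge\frac c\varepsilon\cdot\frac{\ln(\varepsilon n)}{\ln\ln(\varepsilon n)}.$$

**Proof.** Take $c\le1/800$ and put $q=\lfloor1/(800\varepsilon)\rfloor\ge1/(1600\varepsilon)$. Let $d$ be the largest integer with $(2d)^{2d}\le\varepsilon n$. If $C$ is large enough, Proposition 3 applies and $d=\Omega(\ln(\varepsilon n)/\ln\ln(\varepsilon n))$.

Let $G$ be the chain of length $q$ built from that filter. It has at most $27qN^2\le27q\varepsilon n\le n$ nonterminal vertices. Suppose that $|F|<e^{qd/5000}$. Since $\beta\le6N^2$ and $s\ge N/4$, Proposition 5 gives
$$\frac{\tau(F)}{\tau(G)}\le\frac{12qN^2}{12qN^2+N^2/64}=1-\frac1{768q+1}<1-\varepsilon.$$
Hence $\ln\rho_\varepsilon(G)\ge qd/5000$. This is the stated bound when $c$ is small enough. ■

### 4.2 Exact solution and comparison of the formulations

**Theorem 2:** For every $q\ge2$, there is an unweighted three-terminal graph $G_q$ with $n=97q-1$ such that:

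- its pathwidth and its nonterminal degrees are bounded by absolute constants;
- $\rho_0(G_q)\ge4^q$;
- after a sequence of $O(q)$ Chvátal–Gomory cuts, the linear relaxation of (1) has value $\tau(G_q)$.

**Proof.** Let $G_q$ be the chain built from the $(2,1,1/4)$-filter $K_{2,2}$. Here $\beta=23$, each gate has $48$ vertices, and each connector is a single vertex. Let $W_h$ be the vertex set of block $h$. The sets $U_h=W_h\cup\{u_{h-1},u_h\}\cup T$ have bounded size and form a path decomposition. Each nonterminal vertex lies in at most two of them. This proves the first claim.

Proposition 5 gives $\tau(G_q)\ge46q+1$ and the second claim. In fact $\tau(G_q)=46q+1$: use $S(\emptyset)$ in one gate, and sets $S(O)$ with $|O|=1$ in the others.

For the third claim, let $\Sigma_h$ consist of the constraints of (1), with $y\ge0$, that involve only vertices of $U_h$. We show that every integer solution of $\Sigma_h$ satisfies
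$$x(W_h)+x_{u_h}+y_{u_ht_1}-y_{u_{h-1}t_1}\ge46.\tag{4}$$
Apply Proposition 4(b) to the gate vertices all of whose copies are unassigned. This gives $x(W_h)\ge46$. So (4) can fail only if $u_{h-1}$ is assigned to $t_1$ and $u_h$ to another terminal. In that case, no path of assigned vertices in $U_h$ joins them. As the filter is complete, all port copies of one of the two gates are unassigned. Proposition 4(b) and integrality then give $x(W_h)\ge47$, and (4) holds.

By Chvátal's theorem [11], an integer inequality that is valid for the integer points of a rational polytope can be derived by finitely many Chvátal–Gomory cuts. Up to renaming variables, the pair formed by $\Sigma_h$ and (4) takes only three forms: first, intermediate and last block. So each inequality (4) needs $O(1)$ cuts.

Finally, sum (4) over $h$. Since $y_{t_1t_1}=1$ and $x_{t_2}=y_{t_2t_1}=0$, we obtain $x(V)\ge46q+1$. ■

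### 4.3 The factor $2-2/k$

By Section 2.2, $n$ paths always give the factor $2-2/k$. Improving on it can require superlinearly many.

**Theorem 3:** Fix $k\ge3$ and $0<\eta<1$. There are $c'>0$ and arbitrarily large unweighted graphs $G$ with $k$ terminals such that
$$\tau(G)\ge(2-2/k-\eta)\,\tau(F)\qquad\text{whenever }|F|\le n^{1+c'/\ln\ln n}.$$

**Proof.** Take copies $X_1,\dots,X_k$ of the set $X$ of Section 3.1, and join $t_i$ to all of $X_i$. For $i\ne j$, join $a\in X_i$ to $b\in X_j$ if $a$ and $-b$ are close. By Proposition 2(a), a separator leaves at least $\gamma N$ vertices in at most one copy. Therefore
$$\tau(G)\ge(k-1)(1-\gamma)N.$$

For a uniform $\sigma$, delete the complement of $A_\sigma$ from every copy. Every terminal path uses an edge between two copies. By Proposition 2(c), it survives with probability at most $e^{-2\gamma^4d}$. If $|F|\le\gamma Ne^{2\gamma^4d}$, then for some $\sigma$ at most $\gamma N$ paths of $F$ survive. Deleting one more vertex from each gives
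$$\tau(F)\le(k/2+2k\gamma+\gamma)N.$$

For small $\gamma$, the ratio of the two bounds is at least $2-2/k-\eta$. Since $n=k(2d)^d$, we have $d\sim\ln n/\ln\ln n$. So $c'=\gamma^4$ works for all large $d$. ■

## 5 UPPER BOUND

We now show that the bound on $\ln\rho_\varepsilon$ in Theorem 1 is within a factor $n^{o(1)}$ of the truth. The proof replaces a surviving path by a few paths from a fixed list. It is in the spirit of the vertex-capacitated flow shortcuts of Haeupler et al. [12, 13], which trade the number of steps against congestion in a similar way. The argument below uses only the theorem of [2].

Write $\tau=\tau(G)$ and $\nu=n+k$. For $0<\varepsilon<1$, put
$$g=\Big\lceil\sqrt{\log_2(2\nu^2)}\Big\rceil,\qquad K=2^g,\qquad\theta=\frac1{100K},\qquad\Lambda=\frac{4g\ln\nu}{\varepsilon},\qquad M=\lceil4K(\Lambda/\theta+1)\rceil.$$

**Proposition 6:** Let $\mathcal S$ be a nonempty family of subsets of $V$, each of size less than $(1-\varepsilon)\tau$. Then some terminal path avoids at least a fraction $\delta=\frac12(2\nu)^{-M-1}$ of the members of $\mathcal S$.

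**Proof.** Choose $S\in\mathcal S$ uniformly. For $v\in V\cup T$, put $\ell(v)=\Pr(v\in S)+1/\nu$. Since $|S|\le\tau-1$, we have $\ell(V\cup T)\le\tau$.

Give each edge $uv$ the length $\ell(u)+\ell(v)$, and let $\operatorname{dist}$ be the resulting metric. Fix a shortest path $Q_{uv}=Q_{vu}$ for every pair of vertices. Call $(v,z)$ *blocked* if $v\ne z$ and $Q_{vz}$ meets $S$. This has probability at most $\operatorname{dist}(v,z)$.

*Step 1: loads.* For $0\le i\le g$, let $r_i=K^i/(2\nu)$. Then $r_0<1/\nu$ and $r_g\ge\nu\ge\ell(V)$. Define probability distributions on $V\cup T$ by
$$\mu_{v,i}(z)=e^{-\operatorname{dist}(v,z)/r_i}/Z_{v,i},$$
where the normalizing constant $Z_{v,i}$ is at least $1$. The triangle inequality gives
$$\mu_{u,i}\le e^4\mu_{v,i}\qquad\text{whenever }\operatorname{dist}(u,v)\le2r_i.\tag{5}$$
By Jensen's inequality,
$$\sum_z\mu_{v,i}(z)\frac{\operatorname{dist}(v,z)}{r_i}\le\ln\sum_z\mu_{v,i}(z)e^{\operatorname{dist}(v,z)/r_i}=\ln\frac\nu{Z_{v,i}}\le\ln\nu.$$
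Let $b_i(v)$ be the $\mu_{v,i}$-measure of the vertices $z$ for which $(v,z)$ is blocked. The last display gives $\mathbb E\,b_i(v)\le r_i\ln\nu$. Define the *load* of $v\in V$ as
$$\lambda(v)=\ell(v)\sum_{i=1}^g\frac{b_i(v)}{r_i}.$$
Then $\mathbb E\,\lambda(V)\le g\tau\ln\nu$. So at least half of the sets $S$ satisfy $\lambda(V)\le2g\tau\ln\nu$. Fix such a set in Steps 2–4.

*Step 2: some terminal path $P$ of $G-S$ has $\lambda(P)\le\Lambda$.* Otherwise $\lambda/\Lambda$ satisfies (2) in $G-S$, with value at most $\varepsilon\tau/2$. By [2], $G-S$ then has a separator of size at most $\varepsilon\tau$. Adding $S$ gives a separator of $G$ of size less than $\tau$, a contradiction.

*Step 3: paths of small load.* A *hop* is an edge of $G$, or a path $Q_{uv}$, that avoids $S$. We claim that if $P'$ is a nonempty path in $G[V\setminus S]$ with $\lambda(P')\le\theta$ and $\ell(P')\le r_i$, then its ends are joined by at most $4(2^i-1)$ hops.

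For $i=0$ there is no such path. Let $i\ge1$, and call $v$ *heavy* if $b_i(v)>1/100$. The sum of $\ell$ over the heavy vertices of $P'$ is at most $100r_i\theta=r_{i-1}$. If all vertices of $P'$ are heavy, the induction hypothesis applies.

Otherwise, let $u$ and $v$ be the first and last vertices of $P'$ that are not heavy. We have $\operatorname{dist}(u,v)\le2\ell(P')\le2r_i$. By (5), the vertices $z$ for which $(u,z)$ or $(v,z)$ is blocked have $\mu_{u,i}$-measure at most $(1+e^4)/100<1$. So at most two hops join $u$ to $v$.

The parts of $P'$ before $u$ and after $v$ consist of heavy vertices. The induction hypothesis applies to each of them that is nonempty. With the two connecting edges, the total is at most $2\cdot4(2^{i-1}-1)+4=4(2^i-1)$ hops. This proves the claim.

*Step 4: the whole path.* Split the interior of $P$ into pieces by repeatedly removing the longest prefix of load at most $\theta$, possibly empty, together with the next vertex if there is one. Every piece except possibly the last has load greater than $\theta$. So there are at most $\Lambda/\theta+1$ pieces.

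By Step 3 with $i=g$, entering and crossing a piece takes at most $4K-2$ hops. With one last edge, at most $M$ hops join the two terminals of $P$.

*Step 5: counting.* The paths $Q_{uv}$ do not depend on the outcome $S$. There are at most $\nu\sum_{j\le M}(2\nu)^j\le(2\nu)^{M+1}$ walks made of at most $M$ edges or such paths. Hence one of these walks joins two distinct terminals and avoids at least a fraction $\delta$ of $\mathcal S$. This walk contains a terminal path. ■

**Theorem 4:** For every graph satisfying the hypotheses of Section 1, with any number of terminals, and every $0<\varepsilon<1$,
$$\ln\rho_\varepsilon(G)\le2^{O(\sqrt{\log n})}/\varepsilon.$$

**Proof.** Start with $F=\emptyset$. Let $\mathcal S$ be the family of sets of size less than $(1-\varepsilon)\tau$ that meet all paths of $F$. While $\mathcal S$ is nonempty, add to $F$ the path given by Proposition 6.

Initially $|\mathcal S|\le2^n$, and each step multiplies $|\mathcal S|$ by at most $1-\delta$. So the process stops within $\lceil n/\delta\rceil$ steps, with $\tau(F)\ge(1-\varepsilon)\tau$. Thus
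$$\ln\rho_\varepsilon(G)=O(M\ln\nu)=O\big(K^2g\ln^2\nu/\varepsilon\big).$$
The result follows since $\nu\le2n$. ■

## 6 CONSEQUENCES FOR BRANCH-AND-CUT

Consider an algorithm that generates a *pool* of inequalities from the five families of [1], and otherwise draws only conclusions that are valid for the $0$–$1$ program defined by the pool. It may separate exactly, branch on arbitrary disjunctions, derive Gomory, split or lift-and-project cuts, or call an exact solver. The algorithm of [1] is of this kind. The *relative gap* of a lower bound $B$ is $1-B/\tau(G)$.

**Proposition 7:** To certify a lower bound of at least $(1-\varepsilon)\tau(G)$, such an algorithm must generate at least $\rho_\varepsilon(G)/\binom k2$ inequalities. If it may generate arbitrary inequalities of order at most $r$, it needs at least $\rho_\varepsilon(G)/r$.

**Proof.** Suppose that the pool has $m$ inequalities of order at most $r$. Let $F$ collect the paths that witness their order, so that $|F|\le rm$. The incidence vector of a smallest set meeting $F$ satisfies the whole pool. The certified bound is therefore at most $\tau(F)$, which forces $rm\ge\rho_\varepsilon(G)$. Proposition 1 gives the first statement. ■

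Table 1 combines Proposition 7 with Section 4. In each row, the parameters $k$, $\eta$ and $a$ are fixed, and the conclusion holds on suitable graphs for arbitrarily large $n$. The second row uses $\varepsilon=c/(4a\ln\ln n)$ in Theorem 1, and the third uses $\varepsilon=n^{-a}$.

**Table 1: What remains after the best possible choice of inequalities from [1]**

| Inequalities generated | Terminals | Conclusion | Source |
|---|---|---|---|
| at most $n^{1+c'/\ln\ln n}/\binom k2$ | $k\ge3$ | $\tau(G)\ge(2-2/k-\eta)B$ | Theorem 3 |
| at most $n^a$, with $a\ge1$ | 3 | relative gap $\Omega(1/(a\ln\ln n))$ | Theorem 1 |
| at most $\exp(n^a)$, with $0<a<1$ | 3 | relative gap above $n^{-a}$ | Theorem 1 |
| fewer than $4^{n/97}/3$ | 3 | optimality is not proved | Theorem 2 |

By Theorem 4, the third row is tight up to $n^{o(1)}$: some pool of at most $\exp(n^a)$ path inequalities always has its integer optimum within a relative gap of $n^{-a+o(1)}$. This is only an existence statement, and gives no efficient way to find or solve that pool.

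Further families with few cycles in their support do not remove the obstacle. In a subgraph of cyclomatic number $h$, two vertices are joined by at most $2^h$ paths, since any two such paths differ by an element of the cycle space. An inequality valid for the separators of that subgraph thus has order at most $2^h\binom k2$. On $G_q$, even if all such inequalities with $h\le q$ are allowed, at least $2^q/3$ are needed. Changing the formulation does help on these graphs, by Theorem 2.

Our bounds do not decide whether polynomially many paths suffice for every fixed $\varepsilon>0$. Theorem 1 rules this out, in the worst case, once $\varepsilon=o(1/\log\log n)$.
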